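# Thompson Sampling for Multiple Play Bandits with Several Budgets Need Not Have a Regret Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Luedtke, Kaufmann and Chambaz proved that Thompson sampling is asymptotically optimal for Bernoulli multiple play bandits in which the expected cost of each round is limited by one budget. We ask how far this theorem extends to several budgets. It remains true whenever the shadow prices of the budgets are unique, and hence for almost every budget vector. Otherwise it can fail in a strong sense: the expected regret divided by $\log T$ need not converge. We give an example with fourteen arms and nine budgets. In larger examples, Thompson sampling is arbitrarily close to optimal along one sequence of horizons and loses an arbitrarily large factor along another. In all of them the model is well specified, the priors are uniform, the arms are independent and the optimal action is unique.

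## 1 Introduction

In a stochastic bandit problem, an agent learns unknown reward distributions by sampling them, and each sample of an inferior arm adds to her regret. Since Lai and Robbins (1985), the long-run performance of an algorithm on a given instance has been summarized by one number, the limit of its regret divided by $\log T$. For the algorithm of Thompson (1933) with Bernoulli rewards, this limit exists and is as small as possible (Kaufmann et al., 2012; Agrawal and Goyal, 2013). Komiyama et al. (2015) proved the same when a fixed number of arms is pulled in each round.

Luedtke et al. (2019) introduced a richer model. Each arm has a cost, and the agent draws a random set of arms whose expected cost must respect a budget. Thompson sampling then solves a fractional knapsack problem in each round, with posterior draws in place of the means. They showed that it is still asymptotically optimal, with no restriction on ties or on the budget. An agent often faces several limits at once, such as money, display space and inventory. The algorithm extends to this case by solving a linear program, so it is natural to ask whether the theorem extends with it.

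Our main contribution is an example in which the regret of Thompson sampling is of order $\log T$ but has no leading constant at all. The algorithm explores three groups of suboptimal arms in turn, forever, in phases whose lengths grow geometrically on the scale of $\log T$. With high probability these phases stay close to a deterministic schedule for all time, so the oscillation survives in the expected regret. The ratio of the upper to the lower limit can be made arbitrarily large. As far as we know, this is the first example of this behavior for Thompson sampling.

We complement the example with a positive result. Optimality does extend to any number of budgets when the dual of the linear program has a unique solution.

Section 2 describes the problem and earlier work, and Section 3 gives a regret lower bound. Section 4 states our results on Thompson sampling, and Section 5 constructs the example. Section 6 contains the proofs and Section 7 concludes. Three technical lemmas are proved in the Appendix.

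## 2 Multiple plays bandit with several cost constraints

### 2.1 The sequential decision problem

There are $K$ arms. Their rewards are Bernoulli with unknown means $\mu\in(0,1)^K$, and are independent across arms and rounds. Arm $a$ has a known cost vector $c_a\in[0,\infty)^d$, and the budget vector is $B\in(0,\infty)^d$. At round $t$ the agent chooses, possibly at random, a point $q(t)$ of
$$\mathcal Q=\Big\{q\in[0,1]^K:\ \sum_a q_ac_a\le B\Big\}.$$
She then pulls a random set of arms with inclusion probabilities $q_a(t)$ and observes their rewards. All our results hold for any law of this set with these marginals. For $d=1$ this is the model of Luedtke et al. (2019) with indifference point zero.

Let $\mathcal F(t)$ be the information available before round $t$, which may include exogenous randomness. Let $N_a(t)$ and $\hat\mu_a(t)$ be the number of pulls and the empirical mean of arm $a$ before round $t$. Define
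$$V(\theta)=\max_{q\in\mathcal Q}q\cdot\theta,\qquad \Delta(q)=V(\mu)-q\cdot\mu,\qquad \mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Delta(q(t)).$$
An algorithm is *uniformly efficient* if its regret is $o(T^\alpha)$ for all $\mu$ and all $\alpha>0$. We write $\mathrm{KL}$ for the Bernoulli divergence and $|\cdot|$ for the $\ell_1$ norm.

### 2.2 Shadow prices

Linear programming duality gives
$$V(\theta)=\min_{\rho\in[0,\infty)^d}\Big\{\rho\cdot B+\sum_a(\theta_a-\rho\cdot c_a)^+\Big\}.\tag{1}$$
An instance has *unique prices* if (1) has a unique minimizer $\rho^\star$ at $\theta=\mu$.

This condition is generic, and it allows several optimal actions. For given costs, a point of $\mathcal Q$ can have more than $K$ active constraints only if $B$ lies in one of finitely many hyperplanes. For any other $B$, all vertices are nondegenerate, so prices are unique for every $\mu$.

Suppose that prices are unique. Put $\tau_a=\rho^\star\cdot c_a$, $\bar\mu_a=\max(\mu_a,\tau_a)$ and $\mathcal N=\{a:\mu_a<\tau_a\}$. By (1), $V(\mu)\ge q\cdot\bar\mu$ for every $q\in\mathcal Q$, that is,
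$$\Delta(q)\ge\sum_{a\in\mathcal N}q_a(\tau_a-\mu_a).\tag{2}$$
Let $\mu^{a,x}$ denote $\mu$ with its $a$th coordinate replaced by $x$. Then
$$V(\mu^{a,x})>V(\mu)\quad\text{for all }x>\bar\mu_a.\tag{3}$$
Indeed, if the two values were equal, a minimizer of (1) at $\mu^{a,x}$ would also be a minimizer at $\mu$, and so would equal $\rho^\star$. This is impossible because $(x-\tau_a)^+>(\mu_a-\tau_a)^+$.

### 2.3 Related work

Graves and Lai (1997) give the general form of the optimal regret constant in structured problems. It is a sum over arms for one budget (Luedtke et al., 2019) and for matroids (Talebi and Proutière, 2016; Nguyen and Dam, 2026). Burnetas et al. (2018) study single plays under several resource constraints and construct optimal UCB-type policies. Their constant is a sum of reduced costs over divergences, as is ours in Section 3.

For Thompson sampling in combinatorial semi-bandits, Wang and Chen (2018) and Perrault et al. (2020) prove logarithmic upper bounds. The known negative results are of a different kind from ours. Lattimore and Szepesvári (2017) argue that Thompson sampling can be far from optimal in linear bandits. Zhang and Combes (2021) show that its regret can be exponentially large in the dimension. Kalvit and Zeevi (2021) show that its split of pulls between tied arms can remain random, which has no effect on regret. Bayesian learners are also known to cycle when their model is misspecified (Nyarko, 1991).

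The dynamics behind our example is a variant of the outward spiral found by Bernard and El Kharroubi (1991) for oblique reflection in the three-dimensional orthant; see also Bramson et al. (2010). Our work consists in realizing such a spiral with Thompson sampling and in controlling its phase over an infinite horizon.

## 3 Regret Lower Bound

For an instance with unique prices, let
$$C(\mu)=\sum_{a\in\mathcal N:\ \tau_a<1}\frac{\tau_a-\mu_a}{\mathrm{KL}(\mu_a,\tau_a)}.$$

**Proposition 1.** *If prices are unique, every uniformly efficient algorithm satisfies $\liminf_T\mathrm{Regret}(T)/\log T\ge C(\mu)$.*

*Proof.* We use the standard change of measure, in the form given by Garivier et al. (2019). Fix $a\in\mathcal N$ and $x$ with $\tau_a<x<1$. By (3), $\gamma=V(\mu^{a,x})-V(\mu)$ is positive. Let $A=\{\sum_{t\le T}q_a(t)\le\gamma T/2\}$.

Under $\mu$, uniform efficiency and (2) give $\mathbb P(A)\to1$. Under $\mu^{a,x}$, playing $q$ costs at least $\gamma-q_a$, so $\mathbb P(A)=o(T^{\alpha-1})$ for all $\alpha>0$. The data processing inequality yields
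$$\mathrm{KL}(\mu_a,x)\,\mathbb E\sum_{t\le T}q_a(t)\ge(1-o(1))\log T.$$
Let $x\downarrow\tau_a$ and apply (2). ∎

## 4 Thompson Sampling

The algorithm puts independent uniform priors on the means and repeats three steps.

1. For each arm $a$, independently draw $\theta_a(t)\sim\mathrm{Beta}(S_a+1,F_a+1)$, where $S_a$ and $F_a$ count its past successes and failures.
2. Let $q(t)$ maximize $q\cdot\theta(t)$ over $\mathcal Q$. Almost surely the maximizer is a unique vertex.
3. Pull a set of arms with inclusion probabilities $q(t)$.

From now on, $\mathrm{Regret}(T)$ refers to this algorithm, and
$$\underline C=\liminf_T\frac{\mathrm{Regret}(T)}{\log T},\qquad \overline C=\limsup_T\frac{\mathrm{Regret}(T)}{\log T}.$$

**Theorem 2 (Optimality for unique prices).** *On every instance $\overline C<\infty$, so Thompson sampling is uniformly efficient. If prices are unique, then $\underline C=\overline C=C(\mu)$.*

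With one budget, Luedtke et al. (2019) need no assumption on prices. Our main result shows that with several budgets the assumption cannot be dropped, even if $C(\mu)$ is replaced by another constant.

**Theorem 3 (No regret constant).** *For every integer $k\ge3$ and every $\delta>0$, there is an instance with $2k+8$ arms, $k+6$ budgets and a unique optimal action, on which $0<\underline C\le\overline C<\infty$ and*
$$\frac{\overline C}{\underline C}\ \ge\ \frac{(k+4)(2k-1)}{3(5k-4)}-\delta.$$

The fraction on the right is $35/33$ for $k=3$, and it grows like $2k/15$. Since Thompson sampling is uniformly efficient, any lower bound on the constant that holds for all such algorithms is at most $\underline C$. So Thompson sampling cannot match any such bound within a universal factor. It can nevertheless be nearly optimal infinitely often.

**Corollary 4.** *For every $R>1$ there are an instance and a number $c>0$ such that every uniformly efficient algorithm has regret at least $(c-o(1))\log T$, while*
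$$\underline C\le(1+1/R)\,c\qquad\text{and}\qquad\overline C\ge R\,c.$$

*Proof.* By Theorem 3, take an instance whose lower limit is $L>0$ and whose upper limit is at least $R^2L$. Add a new resource with budget $1/2$, and two arms that use only this resource, at unit cost. Give them means $1/2$ and $x>1/2$, where $x$ solves $(x-1/2)/\mathrm{KL}(1/2,x)=RL$. Put $c=RL$.

The regrets of the two parts are nonnegative and add up, and Thompson sampling treats the parts separately. The new part has unique prices, so Proposition 1 and Theorem 2 apply to it with constant $c$. ∎

## 5 The Oscillating Instance

### 5.1 Construction

Let $G_1,G_2,G_3$ be disjoint sets of arms, called *challengers*, of sizes $(k_1,k_2,k_3)=(k,2,2)$. Group indices are read modulo 3. Each challenger $a$ has a companion arm $a'$, called its *incumbent*. This gives $2k+8$ arms.

There are three parameters, chosen in this order: a small $p\le1/(20k)$, a smaller $\varepsilon\le p/4$, and a large $M$. Put $(M_1,M_2,M_3)=(0,M,0)$ and $\beta_a=e^{-M_i}$ for $a\in G_i$. The means are
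$$\mu_a=\frac12,\qquad \mu_{a'}=\frac{1+pk_{i+1}-\varepsilon}{2}\qquad(a\in G_i).$$
Each challenger $b\in G_i$ contributes one budget constraint,
$$q_b+\frac12q_{b'}+\frac p2\sum_{a\in G_{i-1}}q_{a'}\ \le\ \frac12\beta_b+\frac p2\sum_{a\in G_{i-1}}\beta_a.$$
Two further budgets impose $q_{a'}\le e^{-M}$ for $a\in G_2$. This gives $k+6$ budgets.

The linear program can be solved by hand. Write $q_{a'}=\beta_a(1-v_a)$ with $v_a\in[0,1]$. When all coordinates of $\theta$ are positive, each challenger takes the rest of its budget:
$$q_b=\frac12\Big(\beta_bv_b+p\sum_{a\in G_{i-1}}\beta_av_a\Big)\le1\qquad(b\in G_i).\tag{4}$$
The objective is then affine in $v$. Ties aside, its maximizer has $v_a=1$ if
$$\theta_a+p\sum_{b\in G_{i+1}}\theta_b>2\theta_{a'}\qquad(a\in G_i),$$
and $v_a=0$ otherwise. In the first case we say that *swap $a$ fires*. With $\alpha_b=1-\theta_b$, the condition reads
$$\alpha_a+p\sum_{b\in G_{i+1}}\alpha_b<\varepsilon+2(\mu_{a'}-\theta_{a'}).\tag{5}$$

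At $\theta=\mu$ the unique optimum is $v=0$, which pulls only incumbents. Each firing of swap $a\in G_i$ adds $\beta_a(1+pk_{i+1}-2\varepsilon)/4$ to the regret.

### 5.2 Why the regret oscillates

This subsection is informal and is not used in the proofs.

Because $\varepsilon\ll p$, swap $a\in G_i$ fires only when the draws of $a$ and of all arms of $G_{i+1}$ are close to 1. Evidence against any of these arms therefore suppresses the swap. When the swap does fire, however, it gathers evidence almost exclusively about $a$.

Let $s=\log t$, and let $y_i$ be the number of pulls of an arm of $G_i$, multiplied by $\mathrm{KL}(1/2,1-\varepsilon)$. Then Thompson sampling maintains the inequalities
$$y_i+k_{i+1}y_{i+1}+M_i\ge s\qquad(i=1,2,3),$$
and it raises $y_i$ only when the $i$th one is tight.

While $G_i$ is being explored, inequality $i-1$ gains slack at rate $k_i-1$, and inequality $i+1$ loses slack at rate 1. The groups thus take turns, and a phase of length $\ell$ for $G_i$ is followed by a phase of length $(k_i-1)\ell$.

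| Phase | Group explored | Length in $\log t$ | Relative regret rate |
|---|---|---|---|
| 1 | $G_1$ | $M$ | $k$ |
| 2 | $G_2$ | $(k-1)M$ | $2$ |
| 3 | $G_3$ | $(k-1)M$ | $2$ |
| 4 | $G_1$ | $(k-1)M$ | $k$ |
| 5 | $G_2$ | $(k-1)^2M$ | $2$ |

The share of $\log t$ spent on $G_1$ moves between $1/(2k-1)$ and $1/3$. The two small budgets delay the start of $G_2$, which fixes where the cycle begins.

Oscillation of individual runs would not be enough, because runs that drift out of phase could have a convergent average. The proof must therefore show that the timing errors are summable over all phases.

## 6 Proofs

Section 6.1 proves Theorem 2. Section 6.2 reduces the example to a deterministic reflection problem, Section 6.3 analyzes that problem, and Section 6.4 deduces Theorem 3.

We use two known facts about the posterior $\Pi_n$ of an arm with mean $\mu$ after $n$ pulls.

- **(F1)** The mass of $\Pi_n$ beyond $x$, on the side away from the empirical mean $\hat\mu$, is at most $e^{-n\mathrm{KL}(\hat\mu,x)}\le e^{-2n(x-\hat\mu)^2}$. For $\mu<x<1$, almost surely $n^{-1}\log\Pi_n([x,1])\to-\mathrm{KL}(\mu,x)$. Both statements follow from the beta–binomial identity.
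- **(F2)** For $x<\mu$, the odds $o_n=\Pi_n([0,x])/\Pi_n((x,1])$ satisfy $\sum_{n\ge0}\mathbb E\,o_n<\infty$ (Agrawal and Goyal, 2013, Lemma 2).

We also use the following martingale bound, proved in the Appendix.

**Lemma 5.** *Let $(\xi_t)$ be an adapted $[0,1]$-valued sequence, and let $\Lambda(t)$ be the compensator of $\sum_{u<t}\xi_u$. Then*
$$\sup_t\Big(\Big|\sum_{u<t}\xi_u-\Lambda(t)\Big|-\Lambda(t)^{3/5}\Big)$$
*has expectation at most an absolute constant.*

### 6.1 Optimality for unique prices

Fix $\zeta>0$ such that $2K\zeta<\Delta(q)$ for every suboptimal vertex $q$. Call round $t$ *inaccurate* if $|\theta_a(t)-\mu_a|>\zeta$ for some $a$ with $q_a(t)>0$.

**Lemma 6.** *On any instance there are a constant $C$ and an integrable $Z$ such that, for all $T\ge2$, at most $C\log T+Z$ of the first $T$ rounds are inaccurate or have $\Delta(q(t))>0$.*

*Proof.* Let $q_{\min}$ be the least positive coordinate of any vertex.

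*Inaccurate rounds.* Apply Lemma 5 to the successes and to the failures of arm $a$, conditioning on $q(t)$ at each round. This gives an integrable $Z'$ with the following property. Once $q_a$ has been positive in $C(Z'+\log T)$ rounds, we have $N_a\ge4\zeta^{-2}\log T$ and $|\hat\mu_a-\mu_a|\le\zeta/2$. After that, arm $a$ can make a round $t\le T$ inaccurate only if $|\theta_a-\hat\mu_a|>\sqrt{\log t/N_a}$. By (F1) this event has probability at most $2/t^2$, so its total number of occurrences is integrable.

*Accurate suboptimal rounds.* We apply the odds argument of Agrawal and Goyal (2013) to sets of arms, in the spirit of Wang and Chen (2018). In such a round $V(\theta(t))<V(\mu)-K\zeta$. Hence the set $A=\{a:\theta_a(t)<\mu_a-\zeta\}$ is nonempty, and by accuracy $q(t)$ vanishes on it.

For a fixed nonempty $A$, let $E_A$ be the event that $\theta_b\ge\mu_b-\zeta$ for all $b\notin A$, and that $q\cdot\theta<V(\mu)-K\zeta$ for all $q\in\mathcal Q$ vanishing on $A$. This event depends only on the draws outside $A$, and it holds in the rounds under consideration. If $E_A$ holds and $\theta_a\ge\mu_a-\zeta$ for all $a\in A$, then $V(\theta)\ge V(\mu)-K\zeta$, so $q(t)$ does not vanish on $A$.

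Let $o_{a,n}$ be the odds in (F2) at $x=\mu_a-\zeta$. Given $\mathcal F(t)$, the probability of an accurate suboptimal round with set $A$ is therefore at most
$$q_{\min}^{-1}\,\mathbb P\big(\text{an arm of $A$ is pulled}\mid\mathcal F(t)\big)\prod_{a\in A}o_{a,N_a(t)}.$$
Each pull of an arm of $A$ moves $(N_a)_{a\in A}$ to a new value. So the expected total number of these rounds is at most $q_{\min}^{-1}\mathbb E\prod_{a\in A}\sum_no_{a,n}$. This is finite by (F2) and the independence of the arms' reward sequences. ∎

*Proof of Theorem 2.* Lemma 6 gives $\overline C<\infty$. Suppose now that prices are unique. By Proposition 1, Lemma 6 and the reverse Fatou lemma, it suffices to prove that $\limsup_T\sum_{t\le T}\Delta(q(t))/\log T\le C(\mu)$ almost surely. All statements below hold almost surely.

*Each arm is pulled often enough.* Fix $a$ and $x$ with $\bar\mu_a<x<1$. By (3), for small $\zeta$, the event
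$$\{\theta_a(t)\ge x,\ \ \theta_b(t)\ge\mu_b-\zeta\text{ for all }b\ne a\}$$
implies $V(\theta(t))>V(\mu)+K\zeta$, and so makes the round inaccurate. By (F1), its conditional probability is at least $\xi\exp\{-N_a(t)(\mathrm{KL}(\mu_a,x)+\zeta)\}$, where $\xi>0$ is random but does not depend on $t$. By Lemmas 5 and 6, these probabilities sum to $O(\log T)$ over $t\le T$. Hence
$$T\exp\{-N_a(T)(\mathrm{KL}(\mu_a,x)+\zeta)\}=O(\log T).$$
Letting $\zeta\downarrow0$ and $x\downarrow\bar\mu_a$ gives $\liminf_t N_a(t)/\log t\ge1/\mathrm{KL}(\mu_a,\bar\mu_a)$. The right side is infinite when $a\notin\mathcal N$.

*No arm of $\mathcal N$ is pulled too often.* By (F1) and the Borel–Cantelli lemma,
$$N_a(t)\,\mathrm{KL}(\hat\mu_a(t),\theta_a(t))\le(1+o(1))\log t.\tag{6}$$
Thus $\theta_a(t)\to\mu_a$ for $a\notin\mathcal N$, and $\limsup_t\theta_a(t)\le\tau_a$ for $a\in\mathcal N$. The latter is trivial when $\tau_a\ge1$. Optimal actions vanish on $\mathcal N$, so $V(\theta(t))\ge V(\mu)-o(1)$. Together with (2), this gives
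$$0\le\Delta(q(t))-\sum_{a\in\mathcal N}q_a(t)(\tau_a-\mu_a)\le\sum_{a\in\mathcal N}q_a(t)(\theta_a(t)-\tau_a)+o(1)\le o(1).$$
There are finitely many vertices. Hence (2) is eventually an equality at $q(t)$, and $\theta_a(t)\ge\tau_a-o(1)$ whenever $a\in\mathcal N$ and $q_a(t)>0$.

Now (6) gives $\limsup_t N_a(t)/\log t\le1/\mathrm{KL}(\mu_a,\tau_a)$ for $a\in\mathcal N$, where the bound is zero if $\tau_a\ge1$. By Lemma 5 the same bound holds with $\sum_{u<t}q_a(u)$ in place of $N_a(t)$. Summing the equality in (2) over time completes the proof. ∎

### 6.2 Reduction to a reflection problem

We now work on the instance of Section 5. In this subsection, constants may depend on $k,p,\varepsilon$, but not on $M$ or $t$.

Let $\pi_a(t)$ be the probability, given $\mathcal F(t)$, that swap $a$ fires. For real $t\ge1$ define
$$x_a(t)=\frac{\beta_a}2\int_1^t\pi_a(\lfloor u\rfloor)\,du,\qquad m_b(t)=x_b(t)+p\sum_{a\in G_{i-1}}x_a(t)\quad(b\in G_i).$$
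By (4), at integer times $m_b(t)$ is the compensator of $N_b(t)$. The compensator of $N_{a'}(t)$ is $m_{a'}(t)=\beta_a(t-1)-2x_a(t)$. Moreover,
$$\mathrm{Regret}(T)=\sum_{i=1}^3\sum_{a\in G_i}\frac{1+pk_{i+1}-2\varepsilon}{2}\,\mathbb E\,x_a(T+1).\tag{7}$$

**Lemma 7.** *There is a random variable $Z\ge1$ with $\mathbb EZ\le C$ such that, for all integers $t\ge1$, all arms $b$ and all challengers $a$,*
$$|S_b(t)-\mu_bm_b(t)|,\ \ |F_b(t)-(1-\mu_b)m_b(t)|\ \le\ Z+m_b(t)^{3/5},\tag{8}$$
$$x_a(t)\le C\big(Z+\log^+(\beta_at)\big).\tag{9}$$

*Proof.* Lemma 5 gives (8). Split $\pi_a=\pi_a^-+\pi_a^+$ according to whether $\theta_a\le3/4$ or $\theta_a>3/4$.

If $\theta_a\le3/4$, the swap can fire only when $\theta_{a'}\le2/5$. Let $o_n$ be the odds in (F2) for arm $a'$ at $x=2/5<\mu_{a'}$. Independence of the draws gives $\pi_a^-(t)\le o_{N_{a'}(t)}(1-\pi_a(t))$. Arm $a'$ is pulled with conditional probability $\beta_a(1-\pi_a(t))$. Therefore $A_a=\beta_a\sum_t\pi_a^-(t)$ has expectation at most $\sum_n\mathbb E\,o_n\le C$. Add $\sum_aA_a$ to $Z$.

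Fix $t$, and let $L=C'(Z+\log^+(\beta_at))$ with $C'$ large. In any round $u$ with $x_a(u)\ge L$, (8) gives $N_a(u)\ge L/2$ and $\hat\mu_a(u)\le5/8$. By (F1), $\pi_a^+(u)\le e^{-L/64}\le1/(\beta_at)$. Hence $x_a(t)\le L+A_a+2$. ∎

We next estimate the firing probabilities. Let
$$h(\alpha)=\mathrm{KL}(\tfrac12,1-\alpha)=-\tfrac12\log\big(4\alpha(1-\alpha)\big),\qquad\kappa=h(\varepsilon).$$
For $a\in G_i$, put $H_a=\{a\}\cup G_{i+1}$ and define, for $m\ge0$,
$$I_a(m)=\inf\Big\{\sum_{b\in H_a}m_bh(\alpha_b):\ \alpha>0,\ \ \alpha_a+p\sum_{b\in G_{i+1}}\alpha_b\le\varepsilon\Big\}.$$
This function is continuous, concave, nondecreasing and positively homogeneous. Its slope in $m_a$ is at least $\kappa$.

**Lemma 8.** *Fix $C_0$ and let $n$ be large. For $m,m'\in[0,C_0n]^{H_a}$,*
$$|I_a(m)-I_a(m')|\le C(1+|m-m'|)\log n.\tag{10}$$
*Suppose also that the $\alpha_b\sim\mathrm{Beta}(F_b+1,S_b+1)$ are independent, that the nonnegative integers $S_b$ and $F_b$ are within $C_0n^{3/5}$ of $m_b/2$, and that $|\varepsilon'-\varepsilon|\le2/n$. Then*
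$$-\log\mathbb P\Big(\alpha_a+p\sum_{b\in G_{i+1}}\alpha_b<\varepsilon'\Big)=I_a(m)+O(n^{2/3}).$$

For $y\in[0,\infty)^3$ and $a\in G_i$, let $J_i(y)$ be the value of $I_a(m)/\kappa$ at $m_b=y_j+pk_{j-1}y_{j-1}$, $b\in G_j$. Define the convex cone
$$\mathcal K=\{y\ge0:\ y_i+y_{i+1}\ge|y|/(16k)\text{ for all }i\}.$$

**Lemma 9.** *For every $\eta\in(0,1)$, one can choose $p\le\eta/(20k)$ and $\varepsilon\le p/4$ so that each function*
$$P_i^0(y)=J_i(y)-y_i-k_{i+1}y_{i+1}$$
*satisfies $|P_i^0(y)|\le\eta|y|$ on $[0,\infty)^3$ and is $\eta$-Lipschitz on $\mathcal K$.*

Both lemmas are proved in the Appendix. Fix a small $\eta$, and fix $p$ and $\varepsilon$ as in Lemma 9. Set
$$P_i(y)=\inf_{y'\in\mathcal K}\{P_i^0(y')+\eta|y-y'|\}.$$
The function $P_i$ is deterministic, positively homogeneous and $\eta$-Lipschitz on $\mathbb R^3$, and it agrees with $P_i^0$ on $\mathcal K$.

Given a continuous nondecreasing path $y:[0,\infty)\to[0,\infty)^3$ with $y(0)=0$, define its *slacks*
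$$W_i(s)=y_i(s)+k_{i+1}y_{i+1}(s)+P_i(y(s))+M_i-s.$$
Let $\omega(s)=17\eta M(1+s/M)^{3/4}$. We call $y$ *admissible* if, for each $i$,
$$W_i\ge-\omega,\quad\text{and $y_i$ is constant on every interval on which }W_i>\omega.\tag{11}$$

**Lemma 10.** *Let $M$ be large. On the event $\mathcal G=\{Z\le\sqrt M\}$ there is an admissible path $y$ such that $\kappa x_a(e^s)=y_i(s)+O((M+s)^{0.7})$ for all $s\ge0$ and $a\in G_i$.*

*Proof.* Write $t=e^s$ and $n=M+s$. For $a\in G_i$, put $w_a(s)=I_a(m(t))+M_i-s$.

*Step 1: the firing rate.* On $\mathcal G$, Lemma 7 gives $m_b=O(n)$ and $S_b,F_b=m_b/2+O(n^{3/5})$ for every challenger $b$.

Call $s$ *early* for $a$ if $\beta_at<n^{10}$. The early times form an initial interval contained in $[0,2M]$. By (9), $x_a=O(\sqrt M)$ at the end of this interval.

At later times $m_{a'}\ge n^{10}/2$. By (8) and (F1), $|\theta_{a'}-\mu_{a'}|\le1/n$ except with conditional probability at most $e^{-n^2}$. Since $I_a(m)=O(n)$, condition (5) and Lemma 8 give $-\log\pi_a=I_a(m)+O(n^{2/3})$. Thus, at almost every time that is not early,
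$$\frac{d}{ds}x_a(e^s)=\exp\{-w_a(s)+O(n^{2/3})\}.\tag{12}$$

*Step 2: approximate reflection.* We claim that $w_a(s)\ge-n^{0.7}$ for all $s$. If not, then $s-M_i>n^{0.7}$, so no time in $[s-1,s]$ is early. As $w_a(s)+s$ is nondecreasing, $w_a\le1-n^{0.7}$ on this interval. By (12), $x_a$ grows there by at least $\exp(n^{0.7}/2)$, which contradicts (9).

By (12) and the bound for early times, the total increase of $x_a$ over the set $\{s:w_a(s)>n^{0.7}\}$ is $O(\sqrt M)$.

*Step 3: arms of a group move together.* Let $a,b\in G_i$. If $x_a\ge x_b$, then symmetry and the slope bound give $w_a-w_b\ge\kappa(x_a-x_b)$. So $x_a\le x_b+2n^{0.7}/\kappa$ whenever $w_a\le n^{0.7}$. With Step 2, this gives $|x_a-x_b|=O(n^{0.7})$ at all times.

Pick one $a\in G_i$, and define
$$y_i(s)=\kappa\int_0^s\mathbf 1\{w_a(u)\le(M+u)^{0.7}\}\,dx_a(e^u).$$
Then $\kappa x_b=y_i+O(n^{0.7})$ for all $b\in G_i$. By (10) and homogeneity, $W_i^0=J_i(y)+M_i-s$ differs from $w_a$ by $O(n^{0.7}\log n)$. For large $M$, (11) therefore holds with $W_i^0$ and $n^{3/4}$ in place of $W_i$ and $\omega$.

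*Step 4: replacing $P^0$ by $P$.* Step 3 and the bound $|P_i^0|\le\eta|y|$ give
$$y_i\le s+n^{3/4}+\eta|y|,\qquad k(y_i+y_{i+1})\ge s-M-n^{3/4}-\eta|y|.$$
For $s\ge2M$ these imply $|y|\le4s$ and $k(y_i+y_{i+1})\ge s/4$. So $y\in\mathcal K$ and $W_i=W_i^0$. For $s\le2M$ we have $|y|\le8M$, so $|W_i-W_i^0|\le16\eta M$. Finally, $n^{3/4}+16\eta M\le\omega(s)$ as soon as $M\ge\eta^{-4}$. ∎

### 6.3 All admissible paths follow one schedule

In this subsection, constants depend only on $k$. Let $\mathbf e_j$ be the coordinate vectors of $\mathbb R^3$, indexed modulo 3.

**Lemma 11.** *If $\eta$ is small enough, there is a deterministic sequence $(\ell_j)$ with*
$$\ell_1=M,\qquad\ell_{j+1}=(k_j-1+O(\eta))\,\ell_j,$$
*that has the following property. Put $s_j=\ell_1+\dots+\ell_j$. Every admissible path has times $u_j$ such that, uniformly in $j\ge1$,*
$$u_j=(1+O(\eta))\,s_j,\qquad y(u_j)=\sum_{i\le j}\ell_i\mathbf e_i+O(\eta s_j).$$

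*Proof.* By homogeneity we may rescale so that $M=1$. Then $W(0)=(0,1,0)$. Let $u_0=0$, and let $u_j$ be the first time $u\ge u_{j-1}$ at which $W_{j+1}(u)\le\omega(u)$. We call $[u_{j-1},u_j]$ *phase $j$*. At its start, $W_j\le\omega$.

*Step 1: one phase.* For $u$ in phase $j$, let $z_i=y_i(u)-y_i(u_{j-1})$. By (11), $z_{j+1}=0$. Since $k_j\ge2$, the increase of $W_{j-1}-W_j$ since the start of the phase is at least
$$z_{j-1}+(k_j-1)z_j-2\eta(z_{j-1}+z_j)\ge(1-2\eta)z_{j-1}.$$
This difference of slacks starts at or above $-2\omega$, and it is at most $2\omega$ whenever $W_{j-1}\le\omega$. The coordinate $y_{j-1}$ grows only at such times. Hence $z_{j-1}\le5\omega(u)$ throughout the phase.

After the last time up to $u$ at which $W_j\le\omega$, both $y_j$ and $y_{j+1}$ are constant. It follows that $|W_j(u)|\le2\omega(u)$.

Put $L_j=W_{j+1}(u_{j-1})$. The bounds just obtained give
$$u-u_{j-1}=(1+O(\eta))z_j+O(\omega(u)),$$
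$$W_{j+1}(u)=L_j-(1+O(\eta))(u-u_{j-1})+O(\omega(u)).$$
In particular $u_j$ is finite. Write $D_j=y_j(u_j)-y_j(u_{j-1})$ and $\omega_j=\omega(u_j)$. Note that $L_{j+1}=W_{j-1}(u_j)$, and that $W_{j-1}(u_{j-1})=O(\omega_j)$ by the previous phase or the initial condition. We obtain
$$\begin{aligned}
y(u_j)-y(u_{j-1})&=D_j\mathbf e_j+O(\omega_j),\\
u_j-u_{j-1}&=(1+O(\eta))D_j+O(\omega_j),\\
L_j&=(1+O(\eta))D_j+O(\omega_j),\\
L_{j+1}&=(k_j-1+O(\eta))D_j+O(\omega_j).
\end{aligned}\tag{13}$$

*Step 2: geometric growth.* We show by induction that $L_j>0$ and that $R_j=(1+u_{j-1})/L_j$ is at most 6. Initially $L_1=R_1=1$.

Suppose the claim holds at $j$. Since $\omega_j\le17\eta(6L_j+u_j-u_{j-1})$, relations (13) give $\omega_j=O(\eta L_j)$. Both $D_j$ and $u_j-u_{j-1}$ then equal $(1+O(\eta))L_j$, and
$$L_{j+1}=(k_j-1+O(\eta))L_j,\qquad R_{j+1}=\frac{R_j+1}{k_j-1}+O(\eta).$$
If $j\equiv1$ and $R_j\le6$, the next three values are at most $3.5$, $4.5$ and $5.5$, up to $O(\eta)$. This closes the induction.

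It follows that $L_{j+3}\ge\frac32L_j$. The relative errors $\chi_j=\omega_j/D_j$ are $O(\eta L_j^{-1/4})$, so
$$\sum_j\chi_j=O(\eta).\tag{14}$$

*Step 3: a deterministic recursion.* The $O(\eta)$ terms in Step 2 are not summable, so we identify them. Let $\Psi_j=P_{j-1}-P_j$ and $\Psi_j'=P_{j-1}-P_{j+1}$. Following $W_{j-1}-W_j$ through phase $j$ gives
$$L_{j+1}=(k_j-1)D_j+\Psi_j(y(u_j))-\Psi_j(y(u_j)-D_j\mathbf e_j)+O(\omega_j).$$
Following $W_{j-1}-W_{j+1}$ through phase $j+1$ gives
$$D_{j+1}=L_{j+1}+\Psi'_j(y(u_j)+D_{j+1}\mathbf e_{j+1})-\Psi_j'(y(u_j))+O(\omega_{j+1}).$$
Put $Y_j=y(u_j)/D_j$ and $r_j=D_{j+1}/D_j$. By homogeneity, the pair $(Y_j,r_j)$ satisfies, up to an error $O(\chi_{j+1})$, the equation
$$r=k_j-1+\Psi_j(Y)-\Psi_j(Y-\mathbf e_j)+\Psi'_j(Y+r\mathbf e_{j+1})-\Psi'_j(Y).$$
Its right side is $O(\eta)$-Lipschitz in $(Y,r)$. For each $Y$ it therefore has a unique solution $r=\varphi_j(Y)$. This solution equals $k_j-1+O(\eta)$ and is $O(\eta)$-Lipschitz in $Y$. Hence
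$$r_j=\varphi_j(Y_j)+O(\chi_{j+1}),\qquad Y_{j+1}=Y_j/r_j+\mathbf e_{j+1}+O(\chi_{j+1}).$$
Define the schedule by dropping the errors:
$$\ell_1=1,\quad\bar Y_1=\mathbf e_1,\quad\ell_{j+1}=\varphi_j(\bar Y_j)\ell_j,\quad\bar Y_{j+1}=\bar Y_j/\varphi_j(\bar Y_j)+\mathbf e_{j+1}.$$
Then $\bar Y_j=\ell_j^{-1}\sum_{i\le j}\ell_i\mathbf e_i$, which is bounded because $\ell_j$ grows geometrically.

*Step 4: no drift.* Let $\delta_j=|Y_j-\bar Y_j|$. We have $\delta_1=O(\eta)$ and
$$\delta_{j+1}\le\Big(\frac1{k_j-1}+O(\eta)\Big)\delta_j+O(\chi_{j+1}).$$
Any three consecutive multipliers have product $1/(k-1)+O(\eta)\le2/3$. By (14), $\sum_j\delta_j=O(\eta)$. Consequently, for every $j$,
$$\Big|\log\frac{D_j}{\ell_j}\Big|\le|\log D_1|+\sum_{i<j}O(\eta\delta_i+\chi_{i+1})=O(\eta).$$
Summing the first two relations of (13) over the phases proves the lemma. ∎

### 6.4 Proof of Theorem 3

Fix a small $\eta$, choose $p$ and $\varepsilon$ by Lemma 9, and take $M$ large. Constants in $O(\eta)$ depend only on $k$.

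Let $X(s)=\kappa\sum_ax_a(e^s)$, which is nondecreasing in $s$. By (7),
$$2\kappa\,\mathrm{Regret}(T)=(1+O(\eta))\,\mathbb EX(\log(T+1)).$$
By Lemma 7, $\mathbb P(\mathcal G^c)\le C/\sqrt M$ and $\mathbb E[X(s)\mathbf 1_{\mathcal G^c}]\le C(1+s/\sqrt M)$, where $C$ does not depend on $M$. Take $M$ so large that $C/\sqrt M\le\eta$.

On $\mathcal G$, Lemmas 10 and 11 give $u_j=(1+O(\eta))s_j$ and
$$\frac{X(u_j)}{s_j}=2+(k-2)f_j+O(\eta)+o(1),\qquad\text{where }f_j=\frac1{s_j}\sum_{i\le j,\ i\equiv1\ (\mathrm{mod}\ 3)}\ell_i.$$
The $o(1)$ term tends to zero as $j\to\infty$, uniformly on $\mathcal G$.

Up to factors $1+O(\eta)$, the three lengths $\ell_{3i-1},\ell_{3i},\ell_{3i+1}$ are equal, and $(\ell_{3i-2},\ell_{3i-1},\ell_{3i})$ is proportional to $(1,k-1,k-1)$. Thus
$$f_{3i+1}=\frac13+O(\eta)+o(1),\qquad f_{3i}=\frac1{2k-1}+O(\eta).$$

Choose $C_1=C_1(k)$ so that $|u_j-s_j|\le C_1\eta s_j$ on $\mathcal G$ for all $j$. We use the monotonicity of $X$ at the deterministic times $(1+C_1\eta)s_{3i+1}$ and $(1-C_1\eta)s_{3i}$. This gives, respectively,
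$$2\kappa\,\overline C\ge\frac{k+4}3-O(\eta),\qquad 2\kappa\,\underline C\le\frac{5k-4}{2k-1}+O(\eta).$$

Step 4 of Lemma 10 shows that $|y(s)|\ge s/(4k)$ on $\mathcal G$ for $s\ge2M$, so $\underline C>0$. By (9), $\overline C<\infty$. Taking $\eta$ small in terms of $k$ and $\delta$ completes the proof. ∎

## 7 Conclusion

The optimality of Thompson sampling for budgeted multiple play bandits extends to any number of budgets when shadow prices are unique. Without that condition, even the existence of a regret constant fails. Our construction relies on the soft budgets of Luedtke et al. (2019): an arm can be decisive for whether an action looks optimal, yet be pulled only with small probability when that action is taken.

The example is purely asymptotic. Its parameters are extreme and its phases end at doubly exponentially growing horizons, so we make no claim about practical time scales. We do not know whether two budgets already allow oscillation, or whether it can occur with Gaussian rewards.

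## Appendix

### A Proof of Lemma 5

The martingale $\sum_{u<t}\xi_u-\Lambda(t)$ has increments bounded by 1 and predictable variation at most $\Lambda(t)$. Fix $z\ge1$ and an integer $n\ge1$, and put $x=z+(n-1)^{3/5}$. By the inequality of Freedman (1975), the probability that the martingale reaches absolute value $x$ at some time with $\Lambda(t)\le n$ is at most
$$2\exp\Big(-\frac{x^2}{2(n+x)}\Big)\le2\exp(-x^{1/3}/6).$$
If the supremum in the lemma exceeds $z$, this event occurs for some $n$. Summing over $n$ and integrating over $z\ge1$ gives a finite absolute constant. ∎

### B Proof of Lemma 8

Let $\mathcal A(r)=\{\alpha>0:\alpha_a+p\sum_{b\in G_{i+1}}\alpha_b\le r\}$. Let $\mathcal A_n$ be the part of $\mathcal A(\varepsilon)$ on which every coordinate is at least $1/n$. For large $n$, all coordinates on $\mathcal A(\varepsilon+2/n)$ are at most $1/3$.

Put $c=4/\varepsilon$. The map $\alpha_b\mapsto(1-c/n)\alpha_b+1/n$ sends $\mathcal A(\varepsilon+2/n)$ into $\mathcal A_n$. It multiplies each of $\alpha_b$ and $1-\alpha_b$ by at least $1-O(1/n)$. It therefore raises $\sum_bm_bh(\alpha_b)$ by at most $O(1)$, and it lowers the joint beta density by at most a constant factor. In particular,
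$$I_a(m)=\min_{\mathcal A_n}\sum_bm_bh(\alpha_b)+O(1).$$
Since $0\le h(\alpha_b)\le\log n$ on $\mathcal A_n$, this proves (10).

With $N=S+F$, the density of $\mathrm{Beta}(F+1,S+1)$ is $(N+1)\binom NF\alpha^F(1-\alpha)^S$, and
$$2^{N-|F-S|}\le(N+1)\binom NF\le(N+1)2^N.$$
On $\mathcal A_n$, the logarithm of the joint density is therefore
$$-\sum_bm_bh(\alpha_b)+O(n^{3/5}\log n).$$
The set $\mathcal A(\varepsilon')$ has volume at most 1, so the map above gives the required upper bound on the probability.

For the lower bound, let $\alpha^\star$ be a minimizer on $\mathcal A_n$. The box
$$\prod_b\big[(1-2c/n)\alpha_b^\star,\ (1-c/n)\alpha_b^\star\big]$$
lies in $\mathcal A(\varepsilon-4/n)$ and has volume at least $n^{-2(k+1)}$. On this box the density is at least a constant times its value at $\alpha^\star$. ∎

### C Proof of Lemma 9

Every feasible $\alpha$ in the definition of $I_a$ has coordinates at most $\varepsilon/p$, and the point with all coordinates equal to $\varepsilon/2$ is feasible. Hence
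$$h(\varepsilon/p)\sum_{b\in H_a}m_b\le I_a(m)\le h(\varepsilon/2)\sum_{b\in H_a}m_b.$$
For fixed $p$, both $h(\varepsilon/p)/\kappa$ and $h(\varepsilon/2)/\kappa$ tend to 1 as $\varepsilon\to0$. So the function
$$g_\varepsilon(u,v)=I_a(u,v,\dots,v)/\kappa-u-k_{i+1}v$$
is concave and positively homogeneous, and $|g_\varepsilon|\le o(1)(u+v)$ on the closed quadrant.

A concave function bounded in absolute value by $b$ on a ball of radius $2r$ is $(2b/r)$-Lipschitz on the concentric ball of radius $r$. By homogeneity, $g_\varepsilon$ is therefore $o(1)$-Lipschitz on any fixed convex cone on which $u/v$ is bounded away from $0$ and $\infty$.

Put $n_j(y)=y_j+pk_{j-1}y_{j-1}$. Then
$$P_i^0(y)=g_\varepsilon\big(n_i(y),n_{i+1}(y)\big)+p\,(k_{i-1}y_{i-1}+k_ik_{i+1}y_i).$$
We have $n_j(y)\le|y|$ for all $y\ge0$, and $n_j(y)\ge p|y|/(16k)$ on $\mathcal K$. First choose $p$ so that the linear term is $\eta/2$-Lipschitz. Then choose $\varepsilon$ so that the first term is at most $\eta|y|/2$ in absolute value and is $\eta/2$-Lipschitz on $\mathcal K$. ∎
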